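# A Tight Relativized Bound on Adversarial Noise for Learning in Pessiland

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima (FOCS'23) showed that agnostic learning is easy on average if no infinitely-often one-way function exists, provided that the labels, noise included, come from an efficient sampler. They noted that their learner does not handle a random target whose labels are corrupted by an adversary. We determine how much adversarial noise a relativizing proof can handle.

Suppose that the target is an efficiently computable function on $n$ bits with a random $s$-bit key. An adversary who knows the key changes an $\eta$ fraction of the labels, and the learner must achieve error $\eta+\epsilon$ under the uniform distribution, where $1/\mathsf{poly}(n)\le\eta,\epsilon\le1/16$. Without infinitely-often one-way functions, a classical subsampling argument does this in time $\mathsf{poly}(n)\cdot2^{O(s\eta/(\eta+\epsilon))}$. We construct a relativized Pessiland in which every uniform learner needs time $2^{\Omega(s\eta/(\eta+\epsilon))}$ on some such family of targets, even with membership queries and arbitrary hypotheses. In this world, an arbitrarily small constant noise rate makes learning exponentially hard.

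The proof constructs, relative to an oracle without one-way functions, an efficient generator that becomes exponentially secure against uniform distinguishers once a key-dependent 1% of its output is erased.

## 1 Introduction

A basic question in average-case complexity is what the absence of cryptography would give us in return. The question is sharpest in *Pessiland* [Imp95], where NP is hard on average and one-way functions do not exist. A line of work [IL90; BFKL93; NR06] gives an attractive answer: we could learn. Hirahara and Nanashima [HN23] unified this work through Solomonoff's inductive inference and extended it to *agnostic learning*, with optimal sample complexity.

The purpose of agnostic learning is to avoid assumptions about the labels. The polynomial-time learner of [HN23] retains one such assumption: the target and the noise must be generated together by an efficient sampler. In the earlier average-case model of Klivans, Lee, and Wan [KLW10], only the target is random, and the learner must succeed on every function close to it. As pointed out in [HN23, Section 5], their learner does not cover this model. This leads to the following question.

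> *Can we still learn in Pessiland when the data are only close to efficiently samplable?*

There are reasons to hope so. The target is typical, and it remains learnable when 49% of the labels are flipped at random. The learner may subsample its data, add noise of its own, and encode the result in any way before calling an inverter. The adversary also gains nothing by merely hiding a hard function in the noise, since the learner is not required to predict the noise.

We show that, for relativizing proofs, none of this helps. Up to a polynomial in the running time, the best strategy is to draw small samples until one happens to contain no corrupted label. The proofs of [HN23] relativize [HN23, Section 4.2], so this limit applies to their framework.

## 2 Our Results

### 2.1 A Tight Bound for Adversarial Label Noise

Let $c_k\colon\{0,1\}^n\to\{0,1\}$ be computable in polynomial time from a key $k\in\{0,1\}^s$. A learner is *$(\eta,\epsilon)$-robust* if, for most keys $k$ and every $c'$ that differs from $c_k$ on at most an $\eta$ fraction of inputs, it learns $c'$ with error at most $\eta+\epsilon$. Throughout, $\eta$ and $\epsilon$ are efficiently computable and lie between $1/\mathsf{poly}(n)$ and $1/16$.

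**Theorem 2.1** (informal; see Theorem 9.1). *There is an oracle relative to which NP is hard on average, no infinitely-often one-way function exists, and the following holds. For all $\eta$ and $\epsilon$, there is a family of targets with $s=n$ on which every uniform $(\eta,\epsilon)$-robust learner needs time*
$$2^{\Omega(s\eta/(\eta+\epsilon))}$$
*for all large $n$. The learner may use membership queries and output any oracle circuit.*

The exponent is optimal up to a constant factor for all these parameters. The matching algorithm combines ideas of Kearns and Li [KL93] and Blum, Furst, Kearns, and Lipton [BFKL93].

**Proposition 2.2** (informal; see Proposition 7.1). *Relative to every oracle without infinitely-often one-way functions, every family of targets has an $(\eta,\epsilon)$-robust learner that uses random examples and runs in time $\mathsf{poly}(n)\cdot2^{O(s\eta/(\eta+\epsilon))}$.*

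Thus, for constant $\epsilon$, the largest noise rate that a relativizing proof can tolerate in polynomial time is $\Theta((\log n)/s)$. More generally, the best approximation factor $(\eta+\epsilon)/\eta$ is $\Theta(s/\log n)$.

### 2.2 Pseudorandomness from Erasures

The adversary does not have to falsify any label. It is enough to withhold a few.

**Theorem 2.3** (informal; see Theorem 8.1). *Relative to the same oracle, for every constant $\theta>0$ and all large $s$, there are tables $f_k$, indexed by $k\in\{0,1\}^s$, whose entries are computable in polynomial time, and copies $g_k$ in which at most a $\theta$ fraction of the entries is erased, such that no uniform algorithm running in time $2^{o(s)}$ distinguishes $g_k$, for random $k$, from a random table with random erasures.*

If the erasures were drawn afresh, the entries would form an efficiently samplable stream, and the inductive inference algorithm of [HN23] would learn to predict it. Our erasures are also drawn at random, but they are fixed once and for all. On the resulting stream, efficient uniform predictors have only exponentially small advantage on the unerased entries (Corollary 9.2).

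## 3 Proof Techniques

We start with random tables $f_k$ and a recursive SAT oracle $\mathcal B$, which inverts every efficient function. We then make the oracle lie on some queries. A distinguisher holding $g_k$ should see the oracle $\mathcal B^k$ in which $f_k$ has been replaced by an independent table. An efficient sampler should still see $\mathcal B$, even if it knows $k$ and reads $f_k$.

The difficulty is that the oracle does not know who is asking. It must recognize the use of $g_k$ through any encoding that a distinguisher chooses.

### 3.1 A Likelihood-Ratio Rule

Fix a distinguisher and a query $q$. Let $\phi(y)$ be the probability that the distinguisher asks $q$ on input $y$, relative to $\mathcal B^k$. Let $T\phi(f_k)$ be the average of $\phi$ over fresh erasures of $f_k$. Roughly, we answer $q$ according to $\mathcal B^k$ when
$$\phi(g_k)\ge\Lambda\cdot T\phi(f_k)$$
for a large threshold $\Lambda$.

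By Markov's inequality, an algorithm that does not know the erasures triggers this rule with probability at most $1/\Lambda$ for each key. There are exponentially many keys, but the switching lemma shows that few of them affect any one query. Samplers therefore rarely encounter a lie, and inversion remains easy on average.

### 3.2 Useful Queries Reveal the Erasures

A query is useful to the distinguisher if $\mathcal B(q)\ne\mathcal B^k(q)$. For a typical key, this confines $f_k$ to a set of measure about $2^{-s}$. Hypercontractivity says that one cannot locate $f_k$ this precisely from $g_k$ without also using $\Omega(\theta s)$ bits of information about the erasures. Consequently, with $\Lambda=2^{\Theta(\theta s)}$, the distinguisher almost never asks a useful query that escapes the rule.

### 3.3 Handling All Lengths

A sampler with enough time can find the lies for short keys, so longer SAT queries must take those lies into account. The lies must therefore preserve low sensitivity to the remaining keys. We achieve this by replacing the threshold with a race between exponential clocks, whose outcome is computed by a constant-depth circuit. The time scale squares at each stage. The losses from all earlier stages then multiply to a polynomial, which keeps the exponent tight.

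## 4 Discussion

### 4.1 Limitations

Our lower bound is relativized. It concerns uniform learners, as do the algorithms of [HN23], and the corruption depends on the target. The corrupted labels can be computed efficiently from the key and a short advice string, but this string is hard to find. The result is therefore consistent with [HN23, Theorem 2.9], whose running time is exponential in the computational depth of the advice.

### 4.2 Future Research Directions

Errorless average-case algorithms for NP do suffice for agnostic learning with arbitrary labels [HN21]. It would be interesting to locate the weakest assumption that suffices.

**Open Question 4.1.** Does polynomial-time robust learning at a constant noise rate follow from error-prone heuristics for all of NP, or from the non-existence of auxiliary-input one-way functions? Does Theorem 2.1 extend to non-uniform learners?

## 5 Related Work

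Wee [Wee06] constructed a relativized Pessiland. The closest lower bounds to ours are the oracles of Xiao [Xia09] and of Hirahara and Nanashima [HN22], relative to which one-way functions do not exist and worst-case learning is hard. Their hard targets are chosen in the worst case. Our targets are random and learnable without noise, and we determine the complexity as a function of the noise rate.

More recently, Hirahara and Nanashima obtained worst-case inductive inference from algorithms for time-bounded Kolmogorov complexity [HN25], and characterized Pessiland by the complexity of approximating minimum hypothesis length [HN26]. We place no restriction on the hypothesis. See [GNO26] for a survey.

Degwekar, Nakkiran, and Vaikuntanathan [DNV19] derived one-way functions from the hardness of learning robust classifiers when the perturbing adversary is efficient. Theorem 2.1 shows that the analogous statement for label noise has no relativizing proof if efficiency of the adversary is dropped.

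Several of our tools have precedents. Recursive NP oracles over random tables, analyzed by resampling one table and bounding the sensitivity of constant-depth circuits, appear in [AIK22; KQST23]. Such sensitivity bounds go back to [LMN93]. Hypercontractivity was used in black-box separations for pseudorandom codes [DMR25; GGW25]. Our race is a weighted form of min-wise sampling [Bro97]. The new ingredient is the likelihood-ratio rule, together with its analysis.

**Organization of this Paper.** Section 6 gives the definitions and two lemmas. Section 7 proves the upper bound. Section 8 constructs the oracle, and Section 9 derives the lower bounds for learning and prediction.

## 6 Preliminaries

Logarithms are base 2. For Boolean functions on $\{0,1\}^n$, let $\mathrm{dist}(a,b)=\Pr_x[a(x)\ne b(x)]$, where $x$ is uniform. We encode programs so that a fixed machine with an auxiliary input $w$ has length $|w|+O(1)$.

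The statement that *no infinitely-often one-way function exists* means that every polynomial-time computable family $\{\Phi_n\}$ can be inverted in randomized polynomial time, with inverse-polynomial probability over a random input, for all large $n$. We use the following consequence of Yao's amplification theorem. Its proof relativizes.

**Fact 6.1** ([HN23, Proposition 7.4]). *If no infinitely-often one-way function exists, then every polynomial-time computable family $\{\Phi_n\}$ has an inverter that, given $n$ and $\delta$, runs in time $\mathsf{poly}(n,1/\delta)$ and fails with probability at most $\delta$ on the image of a uniform input.*

### 6.1 Robust Learning on Average

A *concept ensemble* is a polynomial-time computable map $(1^n,k,x)\mapsto c_k(x)\in\{0,1\}$, where $x\in\{0,1\}^n$ and $k\in\{0,1\}^{s(n)}$. The key length $s$ is polynomially bounded and efficiently computable. A parameter $\eta(n)$ is *admissible* if it is computable in time $\mathsf{poly}(n)$ without an oracle and $1/\mathsf{poly}(n)\le\eta(n)\le1/16$.

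**Definition 6.2.** A randomized algorithm $M$ *$(\eta,\epsilon,\delta)$-robustly learns* $c$ at length $n$ if the following holds for at least a $1-\delta$ fraction of the keys $k$. For every $c'$ with $\mathrm{dist}(c',c_k)\le\eta$, the algorithm $M(1^n)$, given access to $c'$, outputs with probability at least $1-\delta$ a circuit $h$ such that $\mathrm{dist}(h,c')\le\eta+\epsilon$.

Access means uniformly random labeled examples. In the lower bound we also allow membership queries. Relative to an oracle, the ensemble, the learner, and the hypothesis may all query it.

### 6.2 Erasures and Hypercontractivity

Let $X$ be uniform on $\{0,1\}^N$. Obtain $Y\in\{0,1,\bot\}^N$ by replacing each coordinate of $X$ with $\bot$ independently with probability $\theta\in(0,1]$. Define
$$T\phi(x)=\mathbb E[\phi(Y)\mid X=x],\qquad \mu(A)=\Pr[X\in A].$$
Norms are taken with respect to the distribution of $X$ or $Y$, as appropriate.

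Bonami's inequality [O'D14, Chapter 9] states that $\mathbb E[u(X)u(X')]\le\|u\|_{1+\rho}^2$ for every real function $u$ and every pair $X,X'$ of $\rho$-correlated uniform strings, where $0\le\rho\le1$.

**Lemma 6.3.** *If $u\colon\{0,1\}^N\to\mathbb R$ vanishes outside $A$, then every $\psi\colon\{0,1,\bot\}^N\to\mathbb R$ satisfies*
$$\mathbb E[u(X)\psi(Y)]\le\mu(A)^{\theta/4}\,\|u\|_2\,\|\psi\|_2.$$

*Proof.* Obtain $X'$ by filling the erasures of $Y$ with fresh random bits. Then $X$ and $X'$ are $(1-\theta)$-correlated, and they are independent and identically distributed given $Y$. Hence
$$\mathbb E\big[\mathbb E[u(X)\mid Y]^2\big]=\mathbb E[u(X)u(X')]\le\|u\|_{2-\theta}^2.$$
By the Cauchy–Schwarz inequality, $\mathbb E[u(X)\psi(Y)]\le\|u\|_{2-\theta}\|\psi\|_2$. By Hölder's inequality, $\|u\|_{2-\theta}\le\mu(A)^{1/(2-\theta)-1/2}\|u\|_2$. The exponent is at least $\theta/4$. □

### 6.3 Sensitivity of Layered Circuits

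The *sensitivity* of a Boolean function at $b$ is the number of coordinates whose flip changes its value at $b$. A *$p$-random restriction* leaves each variable free independently with probability $p$ and fixes the others uniformly.

Håstad's switching lemma [Hås86; O'D14, Section 4.4] states that a DNF or CNF of width $w$, after a $p$-random restriction, has decision-tree depth at least $D$ with probability at most $(5pw)^D$.

**Lemma 6.4.** *Let $w_1\le\dots\le w_d$ be positive integers. Consider a circuit with $d$ layers and at most $2^{w_i}$ gates in layer $i$. Each gate is an unbounded AND or OR of possibly negated variables, constants, and gates of earlier layers. With probability at least $1-2\sum_i2^{-w_i}$ over a uniform input $b$, every gate has sensitivity at most $8\prod_i(20w_i)$ at $b$.*

*Proof.* Put $D_0=1$, $D_i=2w_i$, and $p_i=1/(10D_{i-1})$. Apply $p_i$-random restrictions for $i=1,\dots,d$ in turn. Suppose that before step $i$ all gates of earlier layers have decision-tree depth at most $D_{i-1}$. Then each gate of layer $i$ is a DNF or CNF of width at most $D_{i-1}$. After step $i$, its depth exceeds $D_i$ with probability at most $2^{-2w_i}$. Thus all gates end with depth at most $D_d$, except with probability $\sum_i2^{-w_i}$.

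The combined restriction can be sampled by choosing a uniform $b$ and freeing each coordinate with probability $p=\prod_ip_i$. Suppose that some gate has sensitivity greater than $8D_d/p=8\prod_i(20w_i)$ at $b$. The number of its sensitive coordinates left free is binomial with mean at least $8D_d\ge16$. By Chebyshev's inequality, it exceeds $D_d$ with probability at least $1/2$. In that case the restricted gate has depth greater than $D_d$. The lemma follows. □

## 7 Learning from Clean Subsamples

In this section, we prove the upper bound that our oracle will match.

**Proposition 7.1.** *Suppose that no infinitely-often one-way function exists. For every concept ensemble, all admissible $\eta,\epsilon$, and every $\delta>0$, there is an $(\eta,\epsilon,\delta)$-robust learner that uses random examples and runs in time*
$$\mathsf{poly}(n,1/\delta)\cdot2^{O(s\eta/(\eta+\epsilon))}.$$
*The constant in the exponent depends on the ensemble. The statement holds relative to every oracle.*

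*Proof.* Given a list of $N$ hypotheses, $O(\epsilon^{-2}\log(N/\delta))$ examples suffice to select one whose error is within $\epsilon/2$ of the best, with probability $1-\delta/2$. If $\eta\ge\epsilon/8$, apply this to all $2^s$ concepts.

Otherwise, put $m=\lceil4(s+3)/\epsilon\rceil$ and $\pi=e^{-2\eta m}$. Apply Fact 6.1 with failure probability $\delta\pi/4$ to the family
$$\Phi_{\langle n,m\rangle}(k,x_1,\dots,x_m)=(x_1,c_k(x_1),\dots,x_m,c_k(x_m)).$$
By Markov's inequality, for all but a $\delta$ fraction of the keys $k$, the inverter fails with probability at most $\pi/4$ given $k$. Fix such a key and any $c'$ within distance $\eta$ of $c_k$.

A trial runs the inverter on $m$ examples labeled by $c'$. All their labels agree with $c_k$ with probability at least $(1-\eta)^m\ge\pi$. The probability that some concept at distance more than $\epsilon/2$ from $c_k$ agrees with $c_k$ on all $m$ points is at most
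$$2^se^{-\epsilon m/2}\le2^se^{-(s+3)}e^{-2\eta m}\le\pi/4.$$
Thus, with probability at least $\pi/2$, a trial returns a concept within $\epsilon/2$ of $c_k$, and hence within $\eta+\epsilon/2$ of $c'$. Perform $O(\pi^{-1}\log(2/\delta))$ trials and select among the results. The time bound follows from $\pi^{-1}=2^{O(1+s\eta/\epsilon)}$. □

## 8 Pseudorandomness from Erasures without One-Way Functions

In this section, we construct the oracle. Put $\lambda_j=2^j$ and $L_j=2^{\lambda_j}$, so that $L_j=L_{j-1}^2$. A *stage* is an integer $j\ge j_0$, where $j_0$ is a large constant. For a stage $j$, let
$$I_j=\{s\in\mathbb N:256\lambda_j\le s\le\sqrt{L_j}\},\qquad V_{j,s}=\{j\}\times\{0,1\}^s,\qquad V_j=\bigcup_{s\in I_j}V_{j,s}.$$
We call $v\in V_{j,s}$ a *key* of stage $j$ and length $s$. Its erasure rate is $\theta_{j,s}=256\lambda_j/s$. Let $Y_{j,s}$ be a uniform string of length $L_j$ with independent erasures at this rate.

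A *$j$-test* is a program $\Pi$ of length at most $\lambda_j$ that receives $y\in\{0,1,\bot\}^{L_j}$ and $L_j$ random bits. Whatever answers it receives, it outputs a bit after at most $L_j$ oracle queries, each of length at most $L_j$. Its running time is unrestricted. There are fewer than $2L_j$ such tests.

**Theorem 8.1.** *There are an oracle $\mathcal O$, a constant $j_1$, and strings $f_v\in\{0,1\}^{L_j}$ and $g_v\in\{0,1,\bot\}^{L_j}$, for every stage $j$ and $v\in V_j$, with the following properties.*

1. *Relative to $\mathcal O$, no infinitely-often one-way function exists. Moreover, $\mathsf{NP}\setminus\mathsf{BPP}$ contains a unary language, so NP is hard on average.*
2. *For $v\in V_{j,s}$, each entry of $f_v$ is computable with $\mathcal O$ in time $\mathsf{poly}(s)$. So is each entry of $g_v$, given $12\lambda_j$ bits of advice that depend only on $j$.*
3. *For $j\ge j_1$ and $v\in V_{j,s}$, the string $g_v$ is obtained from $f_v$ by erasing at most a $2\theta_{j,s}$ fraction of the entries.*
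4. *For $j\ge j_1$, $s\in I_j$, and every $j$-test $\Pi$,*
$$\Big|\Pr_{v\sim V_{j,s}}[\Pi^{\mathcal O}(g_v)=1]-\Pr[\Pi^{\mathcal O}(Y_{j,s})=1]\Big|\le\frac1{L_j}.$$

When $j$ and $s$ are fixed, we write $L,\theta,Y$ for $L_j,\theta_{j,s},Y_{j,s}$, and we put $\Lambda=L^{70}$. Note that
$$2^{-\theta s}=L^{-256}\qquad\text{and}\qquad2^{-s}\le L^{-256}.$$

### 8.1 Construction of the Oracle

**Tables and passwords.** For each key $v\in V_{j,s}$, choose independent uniform strings $f_v,\tilde f_v\in\{0,1\}^{L}$. We call $\tilde f_v$ the *spare* table. Obtain $g_v$ from $f_v$ by independent erasures at rate $\theta$. For each stage, choose a uniform *password* $z_j\in\{0,1\}^{12\lambda_j}$. For a set $R$ of keys, let $f_v^R$ be $\tilde f_v$ if $v\in R$, and $f_v$ otherwise.

**Clocks.** Fix $v\in V_j$, a $j$-test $\Pi$, and a string $q$ of length at most $L$. A *path* consists of an input $y$, a random string, and a sequence of answers that together describe a complete run of $\Pi$ in which $q$ is asked. There are at most $2^{4L}$ paths. A path is *open* under an oracle $\mathcal A$ if its answers agree with $\mathcal A$.

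Give each path with input $y$ a red clock and a blue clock, with respective rates
$$2^{-L}\,\mathbf 1[y=g_v]\qquad\text{and}\qquad\Lambda\,2^{-L}\Pr[Y=y\mid X=f_v].$$
A clock of rate $a$ rings at time $\xi/a$, where $\xi$ is its own independent exponential random variable of mean 1. A clock of rate 0 never rings. We say that $(v,\Pi)$ *claims $q$ under $\mathcal A$* if some clock on an open path rings and the first to do so is red.

Let $\phi(y)=\Pr[\Pi^{\mathcal A}(y)\text{ asks }q]$. The red and blue rates of the open paths sum to $\phi(g_v)$ and $\Lambda\,T\phi(f_v)$. Therefore, for fixed $\mathcal A$, $f_v$, and $g_v$,
$$\Pr[(v,\Pi)\text{ claims }q\text{ under }\mathcal A]=\frac{\phi(g_v)}{\phi(g_v)+\Lambda\,T\phi(f_v)},\tag{1}$$
where $0/0=0$.

**Queries.** There are three disjoint types of queries.

- A *table query* is a pair $(v,i)$ with $v\in V_j$ and $i\in[L_j]$.
- A *password query* of stage $j$ is a tuple $(v,i,a,z)$ with $v\in V_j$, $i\in[L_j]$, $a\in\{0,1,\bot\}$, and $|z|=12\lambda_j$.
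- A *SAT query* is a description of an oracle circuit, with arbitrary padding.

For a key of length $s$, the first two types have length between $s$ and $O(s)$. In particular, their length is at most $L_j$.

**Stages.** We define oracles $\mathcal B_j^R$ and $\mathcal O_j^R$ on strings of length at most $L_j$. Here $R$ is a finite set of keys, of stages at least $j$ for $\mathcal B_j^R$ and greater than $j$ for $\mathcal O_j^R$. Initially, $\mathcal O_{j_0-1}^R$ answers a table query $(v,i)$ by $f_v^R(i)$ and everything else by 0.

The oracle $\mathcal B_j^R$ agrees with $\mathcal O_{j-1}^R$ up to length $L_{j-1}$. On longer strings it is defined as follows.

- A table query $(v,i)$ is answered by $f_v^R(i)$.
- A SAT query is answered by 1 if and only if its circuit is satisfiable. The oracle gates are evaluated by $\mathcal O_{j-1}^R$, and return 0 on strings longer than $L_{j-1}$.
- Everything else is answered by 0.

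A key $v\in V_j$ *flips* a SAT query $q$, with respect to $R$, if
$$\mathcal B_j^{R\cup\{v\}}(q)\ne\mathcal B_j^R(q)$$
and $(v,\Pi)$ claims $q$ under $\mathcal B_j^{R\cup\{v\}}$ for some $j$-test $\Pi$. The oracle $\mathcal O_j^R$ is obtained from $\mathcal B_j^R$ by two changes.

- The answer to every SAT query flipped by at least one key of $V_j$ is negated.
- Every password query $(v,i,g_v(i),z_j)$ with $v\in V_j$ is answered by 1.

We omit $R$ when it is empty, and write $\mathcal B_j^v$ for $\mathcal B_j^{\{v\}}$. The final oracle is the pointwise limit $\mathcal O=\lim_j\mathcal O_j$. Corollary 8.4 shows that it exists with probability 1.

Let $\mathcal H_j$ consist of all tables and spares, together with the erasures, clocks, and passwords of the stages before $j$. It determines every $\mathcal B_j^R$. The construction also has the following *symmetry*. For $v\in V_j$, the oracle $\mathcal B_j^R$ depends on $(f_v,\tilde f_v)$ only through $f_v^R$. Hence exchanging $f_v$ and $\tilde f_v$ preserves the distribution of $\mathcal H_j$ and exchanges $\mathcal B_j^R$ with $\mathcal B_j^{R\triangle\{v\}}$.

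### 8.2 Few Keys Affect a Query

Say that $q$ is *sensitive* to $v\in V_j$ if $\mathcal B_j^v(q)\ne\mathcal B_j(q)$. Define
$$\sigma_{j,s}=\max_{|q|\le L_j}\big|\{v\in V_{j,s}:q\text{ is sensitive to }v\}\big|.$$

**Lemma 8.2.** *For every stage $j$ and $s\in I_j$, we have $\mathbb E[\sigma_{j,s}]\le L_j^{57}$.*

*Proof.* For $v\in V_{j,s}$, sample two tables $F_v^0,F_v^1$ and a uniform bit $b_v$, and set $(f_v,\tilde f_v)=(F_v^{b_v},F_v^{1-b_v})$. Fix these pairs of tables and the rest of $\mathcal H_j$. Each $\mathcal B_j(q)$ is now a Boolean function of $b$, and $\sigma_{j,s}$ is the largest sensitivity of these functions at $b$. We compute them by a layered circuit.

Unfolding the construction, at stage $i\le j$ we need $\mathcal B_i^R$, and for $i<j$ also $\mathcal O_i^R$, only for sets $R$ with at most one key from each stage below $j$ and no other keys. By induction on $i$, these oracles do not depend on the tables of keys longer than $L_i$. This has two consequences.

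First, stages with $L_i<s$ contribute only constants. Second, we may delete keys longer than $L_i$ from $R$. The remaining keys belong to at most $\lambda_i$ stages, with fewer than $2^{L_i+1}$ keys in each. So at most $2^{L_i^2}$ sets $R$ are needed at stage $i$.

Answers to table queries are constants or literals in $b$, and answers to password queries are constants. The remaining values of stage $i$ are computed in seven layers.

1. For each SAT query, take each circuit input and each list of oracle answers that lead to acceptance. An AND checks these answers against $\mathcal O_{i-1}^R$.
2. ORs of these gates give the new values of $\mathcal B_i^R$.
3. For each path, an AND checks whether it is open under $\mathcal B_i^{R\cup\{v\}}$.
4. For each red clock that rings and each $a\in\{0,1\}$, an AND checks that its path is open, that no earlier clock of the same race is on an open path, that $\mathcal B_i^{R\cup\{v\}}(q)=a$, and that $\mathcal B_i^R(q)=1-a$.
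5. ORs of these gates give $\mathrm{flip}_a^R(q)$, which indicates that $q$ is flipped to $a$.
6. An AND computes $\mathcal B_i^R(q)\wedge\neg\mathrm{flip}_0^R(q)$.
7. Its OR with $\mathrm{flip}_1^R(q)$ is $\mathcal O_i^R(q)$.

Layers 3–7 are used only for $i<j$, where the ringing times are fixed. Each layer has at most $2^{L_i^2+O(L_i)}\le2^{L_i^3}$ gates.

Apply Lemma 6.4 to the stages $i\le j$ with $L_i\ge s$. Except with probability $14\sum_i2^{-L_i^3}\le2^{-s}$, we obtain
$$\sigma_{j,s}\le8\prod_i(20L_i^3)^7\le\prod_iL_i^{28}\le L_j^{56}.$$
Since $\sigma_{j,s}\le2^s$ always holds, its expectation is at most $L_j^{56}+1$. □

### 8.3 Samplers Do Not See the Changes

**Lemma 8.3.** *Fix a stage $j$ and $U\subseteq V_j$. Let $Q$ be a set of at most $L$ strings of length at most $L$, determined by $\mathcal H_j$, the strings $g_v$ for $v\in U$, and independent coins. With probability at least $1-L^{-10}$, no member of $Q$ is flipped by a key of $V_j\setminus U$ or is a stage-$j$ password query with password $z_j$.*

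*Proof.* Condition on everything that determines $Q$. The password is still uniform, so it occurs in $Q$ with probability at most $L\cdot L^{-12}$.

For $v\notin U$, the string $g_v$ is still a fresh erasure of $f_v$, so $\mathbb E[\phi(g_v)]=T\phi(f_v)$. By (1), a given pair $(v,\Pi)$ claims a given query under $\mathcal B_j^v$ with probability at most $1/\Lambda$. A key can flip a query only if the query is sensitive to it, and this is determined by $\mathcal H_j$. By a union bound and Lemma 8.2, the failure probability is at most
$$L^{-11}+\frac{L\cdot2L}{\Lambda}\sum_{s\in I_j}\mathbb E[\sigma_{j,s}]\le L^{-11}+2L^{-10.5}\le L^{-10}.\qquad\square$$

**Corollary 8.4.** *The limit $\mathcal O$ exists with probability 1. Consider a fixed algorithm that makes at most $L_j$ queries of length at most $L_j$, on an input determined by $\mathcal H_j$ and independent coins. Its runs with $\mathcal B_j$ and with $\mathcal O$, using the same coins, differ with probability at most $2L_j^{-10}$.*

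*Proof.* Apply Lemma 8.3 with $U=\emptyset$ to a single fixed query. By the Borel–Cantelli lemma, its answer almost surely changes only finitely often.

For the second statement, apply Lemma 8.3 at each stage $i\ge j$ to the queries of the run with $\mathcal B_i$. Except with probability $L_i^{-10}$, this run equals the run with $\mathcal O_i$, which equals the run with $\mathcal B_{i+1}$. Finally, $\sum_{i\ge j}L_i^{-10}\le2L_j^{-10}$. □

### 8.4 Tests Do Not See Their Own Key

The next lemma is the main step. A test holding $g_v$ sees an oracle that is independent of $g_v$.

**Lemma 8.5.** *Fix $j$, $s\in I_j$, and a $j$-test $\Pi$. Over the construction, a uniform $v\in V_{j,s}$, and the coins of $\Pi$, the runs $\Pi^{\mathcal B_j^v}(g_v)$ and $\Pi^{\mathcal O_j}(g_v)$ differ with probability at most $2L^{-10}$.*

*Proof.* If the runs differ, the first asks a query $q$ with $\mathcal O_j(q)\ne\mathcal B_j^v(q)$. Then one of the following holds.

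- (a) The query is flipped by a key other than $v$, or is a stage-$j$ password query with password $z_j$.
- (b) It is a table query for $v$.
- (c) It is a SAT query sensitive to $v$, and $(v,\Pi)$ does not claim it under $\mathcal B_j^v$.

Indeed, a SAT query that is sensitive to $v$ and claimed receives the answer $\mathcal B_j^v(q)$. One that is not sensitive to $v$ receives this answer unless another key flips it.

By Lemma 8.3 with $U=\{v\}$, case (a) has probability at most $L^{-10}$. By symmetry, $(\mathcal B_j^v,g_v)$ is distributed as $(\mathcal B_j,Y)$ with an independent $Y$, whatever $v$ is. The queries of the first run are therefore independent of $v$, and case (b) has probability at most $L2^{-s}$.

For case (c), fix $v$ and $q$, and condition on all of $\mathcal H_j$ except $f_v$. This fixes $\mathcal B_j^v$ and the function
$$\phi(y)=\Pr[\Pi^{\mathcal B_j^v}(y)\text{ asks }q].$$
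It also fixes the set $A$ of values of $f_v$ for which $q$ is sensitive to $v$. The pair $(f_v,g_v)$ is distributed as $(X,Y)$. By (1), the probability that $q$ is asked, sensitive, and unclaimed is
$$
\begin{aligned}
\mathbb E\left[\mathbf 1_A(X)\,\frac{\phi(Y)\cdot\Lambda T\phi(X)}{\phi(Y)+\Lambda T\phi(X)}\right]
&\le\sqrt\Lambda\;\mathbb E\left[\mathbf 1_A(X)\sqrt{T\phi(X)}\sqrt{\phi(Y)}\right]\\
&\le\sqrt\Lambda\;\mu(A)^{\theta/4}\,\mathbb E[\phi(Y)].
\end{aligned}\tag{2}
$$
The first inequality uses $ab/(a+b)\le\sqrt{ab}$. The second is Lemma 6.3 with $u=\mathbf 1_A\sqrt{T\phi}$ and $\psi=\sqrt\phi$, both of which have squared norm at most $\mathbb E[\phi(Y)]$.

To sum (2), define
$$p_q=\Pr[\Pi^{\mathcal B_j}(Y)\text{ asks }q],\qquad\iota_{v,q}=\Pr_{\tilde f_v}[q\text{ is sensitive to }v].$$
These are functions of $\mathcal H_j$ that do not depend on the spares of stage $j$. Exchanging $f_v$ and $\tilde f_v$ shows that the last expression in (2) has expectation $\sqrt\Lambda\,\mathbb E[p_q\,\iota_{v,q}^{\theta/4}]$.

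Let $\bar\sigma$ be the average of $\sigma_{j,s}$ over the spares of stage $j$. We have $\sum_{v\in V_{j,s}}\iota_{v,q}\le\bar\sigma$ for every $q$, and $\sum_qp_q\le L$. By two applications of Jensen's inequality and Lemma 8.2, case (c) has probability at most
$$
\begin{aligned}
\sqrt\Lambda\;\mathbb E\Big[\sum_qp_q\cdot2^{-s}\sum_v\iota_{v,q}^{\theta/4}\Big]
&\le L^{36}\,\mathbb E\big[(2^{-s}\bar\sigma)^{\theta/4}\big]\\
&\le L^{36}\,(2^{-s}L^{57})^{\theta/4}\\
&\le L^{36-64+57/4}\le L^{-13}.
\end{aligned}
$$
Adding the three cases proves the lemma. □

We must also control the advantage for a fixed oracle. For an oracle $\mathcal A$ and an input $y$, put
$$d(\mathcal A,y)=\Pr[\Pi^{\mathcal A}(y)=1]-\Pr[\Pi^{\mathcal A}(Y)=1]\in[-1,1].$$

**Lemma 8.6.** *For every $j$, $s\in I_j$, and $j$-test $\Pi$,*
$$\mathbb E\Big|2^{-s}\sum_{v\in V_{j,s}}d(\mathcal O,g_v)\Big|\le L^{-9}.$$

*Proof.* Let $\Delta_v=d(\mathcal B_j^v,g_v)$, and take $v$ uniformly from $V_{j,s}$. We first compare the runs with $\mathcal B_j^v$ and with $\mathcal O$.

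On input $g_v$, they differ with probability at most $2L^{-10}+2L^{-20}$, by Lemma 8.5 and Corollary 8.4 at stage $j+1$. On input $Y$, they differ with probability at most $L^{58}2^{-s}+2L^{-10}$. Here we used Corollary 8.4 at stage $j$, and the fact that the queries of a run with $\mathcal B_j$ are sensitive to at most $L\sigma_{j,s}$ keys of $V_{j,s}$. Hence
$$\mathbb E\,|d(\mathcal O,g_v)-\Delta_v|\le5L^{-10}.\tag{3}$$

Next we bound the second moment of the average of the $\Delta_v$. For distinct $v,w\in V_{j,s}$, let $\Delta_{v,w}=d(\mathcal B_j^{\{v,w\}},g_v)$. Given $\mathcal B_j^{\{v,w\}}$, the strings $g_v$ and $g_w$ are independent copies of $Y$. Therefore
$$\mathbb E[\Delta_{v,w}\Delta_{w,v}]=0.$$
By symmetry, Lemma 8.2 also bounds the sensitivity of $\mathcal B_j^v$ to the other keys $w$. Applying this to both terms of $d$ gives, for each $v$,
$$\mathbb E\sum_{w\ne v}|\Delta_v-\Delta_{v,w}|\le2L^{58}.$$
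Since $|\Delta_v\Delta_w-\Delta_{v,w}\Delta_{w,v}|\le|\Delta_v-\Delta_{v,w}|+|\Delta_w-\Delta_{w,v}|$, it follows that
$$\mathbb E\Big[\Big(2^{-s}\sum_v\Delta_v\Big)^2\Big]\le2^{-s}(1+4L^{58})\le L^{-20}.$$
Together with (3), this bounds the expectation in the lemma by $6L^{-10}\le L^{-9}$. □

### 8.5 Fixing the Oracle

*Proof of Theorem 8.1.* We show that all four items hold with probability 1, for some $j_1$.

**Item 2.** Table queries are never flipped, so they return the entries of $f_v$. Given $z_j$, password queries reveal the entries of $g_v$.

**Item 3.** We have $\theta L\ge256\sqrt L$. By the Chernoff bound, a given key has more than $2\theta L$ erasures with probability at most $e^{-\theta L/3}\le e^{-85\sqrt L}$. Stage $j$ has at most $2^{\sqrt L+1}$ keys. The failure probabilities are summable over $j$, so the Borel–Cantelli lemma applies.

**Item 4.** By Lemma 8.6 and Markov's inequality, a given pair $(s,\Pi)$ violates the bound with probability at most $L^{-8}$. Stage $j$ has at most $2L^{3/2}$ such pairs. Again the failure probabilities are summable.

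**Item 1.** Fix a clocked polynomial-time oracle machine computing a family $\{\Phi_n\}$. Let $p(n)\ge n$ be a polynomial that bounds its input length, its running time, and the length of the SAT queries asking whether a given prefix extends to a preimage of a given output. Let $j$ be the least stage with $L_{j-1}\ge p(n)$. Then $L_j\le p(n)^4$ for large $n$.

The inverter searches for a preimage bit by bit, padding each SAT query to length $L_{j-1}+1$. It runs in polynomial time. Consider the experiment that evaluates $\Phi_n$ on a random input, runs the inverter, and checks the result. It makes at most $3p(n)\le L_j$ queries.

Relative to $\mathcal B_j$, the experiment always succeeds: $\Phi_n$ sees only $\mathcal O_{j-1}$, and the padded queries are answered correctly for that oracle. By Corollary 8.4, its failure probability relative to $\mathcal O$ has expectation at most $2L_j^{-10}\le n^{-10}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely it fails with probability at most $1/n$ for all large $n$. There are countably many machines, so almost surely no infinitely-often one-way function exists.

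Finally, consider the unary language
$$\{1^{12\lambda_j+i}:j\ge j_0,\ 0\le i<12\lambda_j,\ \text{bit }i\text{ of }z_j\text{ is }1\}.$$
It belongs to $\mathsf{NP}^{\mathcal O}$, since three password queries verify a guess for $z_j$. If it belonged to $\mathsf{BPP}^{\mathcal O}$, some polynomial-time machine would, on input $1^{\lambda_j}$, make a stage-$j$ password query with answer 1 with probability at least $1/2$, for every $j$.

Relative to $\mathcal B_j$, no such query exists. By Corollary 8.4, each fixed machine succeeds with expected probability at most $2L_j^{-10}$ for large $j$. Markov's inequality, the Borel–Cantelli lemma, and countability now exclude all machines almost surely. □

## 9 Hardness of Robust Learning in Pessiland

In this section, we derive the lower bounds. Fix the oracle $\mathcal O$ of Theorem 8.1.

**Theorem 9.1.** *There is an absolute constant $\gamma>0$ such that the following holds relative to $\mathcal O$. For all admissible $\eta,\epsilon$, there is a concept ensemble with $s(n)=n$ such that, for every algorithm $M$ and all sufficiently large $n$, if $M$ $(\eta,\epsilon,1/3)$-robustly learns the ensemble at length $n$ in time $t\ge n$, even with membership queries, then*
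$$t\ge2^{\gamma n\eta/(\eta+\epsilon)}.$$

*Proof.* Choose an integer $a\ge0$ such that $\beta=2^{-a}$ satisfies
$$4(\eta+\epsilon)\le\beta<8(\eta+\epsilon).$$
Let $j$ be the largest integer for which $\lambda=2^j$ satisfies $256\lambda/n\le\eta/(2\beta)$. Put $\theta=256\lambda/n$ and $L=2^\lambda$. Then
$$2\theta\beta\le\eta,\qquad\theta\le\frac18,\qquad\lambda>\frac{n\eta}{8192(\eta+\epsilon)}.$$
It suffices to prove that $t>L^{1/3}$. If $j<j_1$ or $n>\sqrt L$, this follows from $t\ge n$ for large $n$, and we define all concepts at that length to be zero. Otherwise $n\in I_j$. Moreover, $a+\lambda\le n$ for large $n$, since $a=O(\log n)$.

**The ensemble.** Identify $[L]$ with $\{0,1\}^\lambda$. For $y\in\{0,1,\bot\}^L$, define $e_y\colon\{0,1\}^n\to\{0,1\}$ by setting $e_y(x)=1$ if and only if $x$ begins with $0^a$ followed by an index $i$ with $y_i=1$. For $k\in\{0,1\}^n$ and $v=(j,k)$, put
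$$c_k=e_{f_v},\qquad c'_k=e_{g_v}.$$
By Theorem 8.1, $c$ is a concept ensemble, and $\mathrm{dist}(c_k,c'_k)\le2\theta\beta\le\eta$ for every key.

**The test.** Suppose that $n\le t\le L^{1/3}$. On input $y$, run $M$ on $e_y$ for at most $L^{1/3}$ steps, and reject if it outputs no hypothesis. Otherwise, compare its hypothesis with $e_y$ on $n$ independent uniform points beginning with $0^a$. Accept if they disagree on at most $0.3n$ of them.

This procedure makes at most $(n+1)L^{1/3}\le L$ oracle queries, each of length at most $L$, and uses at most $L$ random bits. It is specified by a fixed machine and the number $n$, so its length is at most $\log n+O(1)\le\lambda/3+O(1)$. Hence it is a $j$-test for large $n$.

On input $g_v$ for a uniform $v\in V_{j,n}$, the learner achieves error at most $\eta+\epsilon$ with probability at least $4/9$. Its error on the inputs beginning with $0^a$ is then at most $(\eta+\epsilon)/\beta\le1/4$. By Hoeffding's inequality, the test accepts with probability at least $4/9-o(1)$.

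On input $Y_{j,n}$, the learner reads at most $L^{1/3}$ entries. The $n$ test points have distinct unread indices, except with probability $n(L^{1/3}+n)/L=o(1)$. Their labels are then independent of each other and of the hypothesis, and each equals 1 with probability $(1-\theta)/2$. Each prediction is therefore wrong with probability at least $7/16$, and the test accepts with probability $o(1)$.

This contradicts Item 4 of Theorem 8.1. The theorem follows with $\gamma=1/(3\cdot8192)$. □

The same oracle rules out prediction from data that are correct but incomplete. The following statement includes next-symbol prediction as the case in which the algorithm reads a prefix.

**Corollary 9.2.** *Fix a randomized oracle algorithm that, given $j$, $s$, and query access to a string in $\{0,1,\bot\}^{L_j}$, runs for at most $\sqrt{L_j}$ steps and outputs an unread position $i$ and a bit $b$. For all large $j$ and all $s\in I_j$, when it is run with $\mathcal O$ on $g_v$ for a uniform $v\in V_{j,s}$,*
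$$\Pr[g_v(i)=b]-\Pr[g_v(i)=1-b]\le\frac2{L_j}=2\cdot2^{-\theta_{j,s}s/256}.$$

*Proof.* Run the algorithm on $y$. Accept if $y_i=b$, reject if $y_i=1-b$, and output a random bit if $y_i=\bot$. This program has length $\log s+O(j)\le\lambda_j$, so it is a $j$-test for large $j$. It accepts $Y_{j,s}$ with probability exactly $1/2$. Apply Item 4 of Theorem 8.1. □
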